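\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rkpsd}{\operatorname{rk}_{\mathrm{psd}}}

\title{Passive bilinear quadratic output systems and the order of their port-Hamiltonian approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A passive linear system of order $n$ has a port-Hamiltonian realization of order at most $n$. We ask how many states are needed to replace a passive bilinear quadratic output system by a bilinear port-Hamiltonian system with a quadratic Hamiltonian. An exact replacement need not exist. We therefore allow a uniform output error $\eps$, and we consider single-input single-output systems whose inputs and outputs are bounded by one and whose order, coefficient norms, and stability constants are at most $n$. For $n^{-c_1}\le\eps\le c_1$, we show that the worst-case number of states lies between $n^{c_1/\sqrt{\eps}}$ and $n^{c_2\log(1/\eps)/\sqrt{\eps}}$, with absolute constants $c_1,c_2>0$. The upper bound is constructive and uses an observability Gramian as the energy matrix. The lower bound rests on the positive semidefinite rank of a matrix of supplied energies. As a consequence, preserving the bilinear port-Hamiltonian structure in model reduction can require superpolynomially more states than preserving passivity.
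\end{abstract}

\noindent\textbf{Key words.} Bilinear quadratic output systems, passivity, port-Hamiltonian systems, model order reduction, Gramians, positive semidefinite rank

\smallskip
\noindent\textbf{MSC codes.} 93B11, 93B15, 93C10, 93D25, 90C22

\section{Introduction}
This paper is concerned with single-input single-output (SISO) bilinear quadratic output (BQO) systems
\begin{subequations}\label{eq:BQO}
\begin{align}
\dot x(t)&=Ax(t)+\bigl(B+Nx(t)\bigr)u(t),\qquad x(0)=0,\label{eq:state}\\
y(t)&=Cx(t)+x(t)^TMx(t),
\end{align}
\end{subequations}
with $A,N,M\in\R^{n\times n}$ and $B,C^T\in\R^{n}$. Fa\ss bender, Gugercin, and Peters developed Gramians and balanced truncation for this class in \cite{FGP25} and an $\mathcal H_2$ theory in \cite{FGP26}. One of their motivations is that it contains the bilinear port-Hamiltonian (pH) systems
\begin{subequations}\label{eq:PH}
\begin{align}
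\dot{\hat x}(t)&=(J-R)Q\hat x(t)+\bigl(\hat B+\hat N\hat x(t)\bigr)u(t),\qquad \hat x(0)=0,\\
\hat y(t)&=\bigl(\hat B+\hat N\hat x(t)\bigr)^TQ\hat x(t),
\end{align}
\end{subequations}
where $\hat x(t)\in\R^r$, $J$ is skew-symmetric, and $R$ and $Q$ are symmetric positive semidefinite. The energy balance
\begin{equation}\label{eq:balance}
\int_0^tu\hat y\,d\tau=\frac12\norm{Q^{1/2}\hat x(t)}^2+\int_0^t\norm{R^{1/2}Q\hat x}^2\,d\tau
\end{equation}
shows that \eqref{eq:PH} is passive, that is, the supplied energy is never negative.

For linear systems the converse holds. By the Kalman--Yakubovich--Popov lemma, a minimal realization of a passive system can be written in pH form \cite{Wil72,BMV19}, so the structure costs no additional states. We ask what becomes of this fact for BQO systems: \emph{if \eqref{eq:BQO} is passive, how large must $r$ be for \eqref{eq:PH} to reproduce its input-output behavior?} The answer determines what is lost when a model reduction method enforces passivity through the form \eqref{eq:PH}.

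Several related questions have been studied. Starting from a given storage function, \cite{KBRS24} constructs pH representations of nonlinear passive systems with state-dependent $J$ and $R$. In \cite{ISWF26}, nonlinear pH systems are immersed into polynomial ones, and \cite{Pre26,EZ26} build pH surrogates in lifted Koopman coordinates. For linear systems, \cite{BU22} reduces a spectral factor and recovers a passive model from its observability Gramian. To our knowledge, neither an upper bound on $r$ nor a superpolynomial lower bound was known for the question above.

We show that no finite $r$ need give an exact realization. We then allow an output error $\eps$, uniformly in time and over all inputs with $|u|\le1$. Consider the passive systems \eqref{eq:BQO} with $|y|\le1$ for these inputs and with order, coefficient norms, and stability constants at most $n$, and let $r(n,\eps)$ be the pH order that the worst of them requires. Our main result (Theorem~\ref{thm:main}) is that, with absolute constants $c_1,c_2>0$,
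\begin{equation}\label{eq:main}
n^{c_1/\sqrt\eps}\;\le\;r(n,\eps)\;\le\;n^{c_2\log(1/\eps)/\sqrt\eps}\qquad\text{for } n^{-c_1}\le\eps\le c_1 .
\end{equation}
Thus the cost is polynomial at every fixed accuracy, and the degree of the polynomial is $\eps^{-1/2}$ up to a logarithmic factor. At $\eps=n^{-c_1}$ the cost is exponential in a power of $n$. The lower bound applies to all systems \eqref{eq:PH}, whether or not they arise by projection, and uses no complexity-theoretic hypothesis. Its main external ingredient is a theorem of Lee, Raghavendra, and Steurer \cite{LRS15}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:exact} relates \eqref{eq:PH} to the alternative observability Gramian of \cite{FGP25} and rules out exact realizations in general. The upper bound is proved in Section~\ref{sec:upper}, and the systems behind the lower bound are constructed in Section~\ref{sec:lower}. Section~\ref{sec:main} proves \eqref{eq:main} and applies it to model reduction.

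\section{Preliminaries}\label{sec:prelim}
The symbol $\norm{\cdot}$ stands for the Euclidean or the spectral norm. A matrix is stable if its eigenvalues have negative real parts. The constants $c_0,c_1,\dots$ and those implied by $O(\cdot)$ are absolute. Auxiliary symbols are local to the subsection or section that introduces them.

Let $\cU$ be the set of measurable inputs $u:[0,\infty)\to[-1,1]$. For a system $\cS$ of the form \eqref{eq:BQO}, we write $x_u$ and $y_u$ for its state and output, $\Phi_u(t,\tau)$ for the transition matrix of $\dot x=(A+uN)x$, and
\[
W_u(t)=\int_0^tuy_u\,d\tau,\qquad \norm{\cS}_\infty=\sup_{u\in\cU,\;t\ge0}|y_u(t)|.
\]
The distance $\norm{\cS-\hat\cS}_\infty$ is the same supremum of $|y_u(t)-\hat y_u(t)|$.

\begin{definition}\label{def:class}
The system $\cS$ is \emph{passive} if $W_u(t)\ge0$ for all $t\ge0$ and $u\in\cU$, and \emph{globally passive} if this holds for all locally bounded measurable $u$. For $\Lambda\ge2$, it is \emph{$\Lambda$-regular} if $A,B,C,N,M$ have norm at most $\Lambda$ and
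\[
\norm{\Phi_u(t,\tau)}\le\Lambda e^{-(t-\tau)/\Lambda}\qquad\text{for all }u\in\cU,\ t\ge\tau\ge0.
\]
We denote by $r(\cS,\eps)$ the least order of a system $\hat\cS$ of the form \eqref{eq:PH} with $\norm{\cS-\hat\cS}_\infty\le\eps$. Finally, $r(n,\eps)$ is the supremum of $r(\cS,\eps)$ over all passive $n$-regular systems of order at most $n$ with $\norm{\cS}_\infty\le1$.
\end{definition}

For instance, if $\norm{e^{At}}\le\beta e^{-\alpha t}$ and $\beta\norm N<\alpha$, then Gronwall's inequality shows that $\cS$ is $\Lambda$-regular for some $\Lambda$.

We use three classical facts on polynomials.
\begin{itemize}
\item A polynomial that is nonnegative on $\R$ is a sum of two squares.
\item The Bernstein operator of degree $d$ on an interval of length $\ell$ is linear and positive, reproduces constants, and approximates a function with Lipschitz constant $\kappa$ to within $\kappa\ell/(2\sqrt d)$.
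\item A polynomial $p$ of degree at most $d$ satisfies $\norm{\nabla p}\le(d^2/\varrho)\max|p|$ on a Euclidean ball of radius $\varrho$, the maximum being taken over the ball (Markov--Kellogg inequality \cite{Kel28}).
\end{itemize}

We also need exact bilinearization by polynomial coordinates; see, e.g., \cite{Rug81}. Consider
\begin{equation}\label{eq:poly}
\dot\xi=f(\xi)+g(\xi)u,\qquad\xi(0)=0,
\end{equation}
where $f$ is linear with a stable matrix and $g$ is polynomial. In all our applications, solutions exist for all times. Write $\cL_fp=\nabla p\cdot f$. We call a finite-dimensional space $V$ of polynomials that vanish at $0$ \emph{invariant} if $\cL_fV\subseteq V$ and $\cL_gV\subseteq V+\R$.

\begin{lemma}\label{lem:lift}
Let $\phi=(\phi_1,\dots,\phi_r)^T$ be a basis of an invariant space, and define $\hat A,\hat B,\hat N$ by $\cL_f\phi=\hat A\phi$ and $\cL_g\phi=\hat B+\hat N\phi$. Then $\hat x=\phi(\xi)$ solves $\dot{\hat x}=\hat A\hat x+(\hat B+\hat N\hat x)u$ with $\hat x(0)=0$, and $\hat A$ is stable.
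\end{lemma}
\begin{proof}
The differential equation is the chain rule. For $u=0$ and an arbitrary initial value $\xi_0$, it gives $e^{\hat At}\phi(\xi_0)=\phi(\xi(t))\to0$. The vectors $\phi(\xi_0)$ span $\R^r$, so $\hat A$ is stable.
\end{proof}

\section{Port-Hamiltonian realizations and the alternative Gramian}\label{sec:exact}
A bilinear system has several duals, and \cite{FGP25} associates an observability Gramian with each. For a system with stable $\hat A$ and linear output $L\hat x$, the \emph{alternative} Gramian $Q^A$ of \cite[Section 3.2.2]{FGP25} solves
\begin{equation}\label{eq:QA}
\hat A^TQ^A+Q^A\hat A+L^TL=0.
\end{equation}
If $\hat A=(J-R)Q$ is stable, the energy matrix $Q$ of \eqref{eq:PH} is this Gramian for $L=\sqrt2R^{1/2}Q$. The next lemma reverses this observation, in the manner of \cite{BU22} for linear systems.

\begin{lemma}\label{lem:gram}
Let the solutions of \eqref{eq:poly} be bounded uniformly over $u\in\cU$ and $t\ge0$. Let $V$ be invariant, and let $H$ be a polynomial with $H(0)=0$ such that $-\cL_fH$ is a sum of squares of elements of $V$. Then the output $\cL_gH(\xi)$ is a limit, uniformly over $u\in\cU$ and $t\ge0$, of outputs of systems \eqref{eq:PH} of order $\dim V$ with $Q>0$ and $R>0$.
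\end{lemma}
\begin{proof}
With the notation of Lemma~\ref{lem:lift}, write $-\cL_fH=\frac12\norm{L\phi}^2$. Integration along the flow of $f$ gives
\[
H=\frac12\int_0^\infty\norm{Le^{\hat At}\phi}^2dt=\frac12\phi^TQ^A\phi,\qquad\text{hence}\qquad\cL_gH=(\hat B+\hat N\phi)^TQ^A\phi .
\]
For $\gamma>0$, let $Q>0$ solve \eqref{eq:QA} with $L^TL+\gamma I$ in place of $L^TL$. Then $\hat AQ^{-1}=J-R$ with $J$ skew-symmetric and $R=\frac12Q^{-1}(L^TL+\gamma I)Q^{-1}>0$. The state $\hat x=\phi(\xi)$ is bounded and independent of $\gamma$, and $Q\to Q^A$ as $\gamma\to0$.
\end{proof}

Passivity only requires the supplied energy to be nonnegative, whereas \eqref{eq:balance} writes it as a sum of squares. The two requirements differ.

\begin{proposition}\label{prop:exact}
There is a globally passive system \eqref{eq:BQO}, with $A$ stable and $M=0$, that does not agree on $\cU$ with any system \eqref{eq:PH} of any order.
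\end{proposition}
\begin{proof}
The Motzkin form $\mu(b)=b_1^4b_2^2+b_1^2b_2^4+b_3^6-3b_1^2b_2^2b_3^2$ is nonnegative but not a sum of squares \cite{Rez00}. For $\lambda>0$ and complex states $z_1,z_2,z_3$, set
\[
\dot z_j=(2\pi\mathrm ij-\lambda)z_j+2u,\qquad H=\mu(|z_1|,|z_2|,|z_3|),\qquad y=\cL_gH.
\]
Lemma~\ref{lem:lift}, applied to the monomials of degrees $1,\dots,5$ in the real and imaginary parts, yields a system \eqref{eq:BQO} with $M=0$. It is globally passive because $W_u(t)=H(t)+6\lambda\int_0^tH\,d\tau$.

For $u(t)=\sum_jb_j\cos(2\pi jt)$, the number $W_u(1)$ is a sextic form $w_\lambda(b)$, and $w_\lambda\to\mu$ as $\lambda\to0$. The sextic sums of squares form a closed cone, so we can fix $\lambda>0$ such that $w_\lambda$ is not one of them. If a system \eqref{eq:PH} agreed with ours on $\cU$, then \eqref{eq:balance} would give $w_\lambda(b)=\norm{\Gamma(b)}^2$ near $b=0$, where $\Gamma$ is analytic with values in $\R^r\times L^2(0,1;\R^r)$. Comparing lowest-order terms gives $w_\lambda=\norm{\Gamma_3}^2$ for the cubic Taylor term $\Gamma_3$. Since $\Gamma_3$ takes values in a finite-dimensional space, $w_\lambda$ would be a sum of squares.
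\end{proof}

\section{Construction of port-Hamiltonian approximations}\label{sec:upper}
Once a positive error is allowed, the obstruction disappears.

\begin{theorem}\label{thm:upper}
Let $\cS$ be a passive $\Lambda$-regular system \eqref{eq:BQO} of order $n$ with $\norm\cS_\infty\le1$, and let $0<\eps\le1/2$. Then
\[
r(\cS,\eps)\le(\Lambda/\eps)^{c_3}\,(n+2)^{c_3\log(1/\eps)/\sqrt\eps},
\]
and a system \eqref{eq:PH} within this bound can be chosen with $Q>0$ and $R>0$.
\end{theorem}

We append a state $s$ that records the supplied energy, in the spirit of the passivity observers of \cite{HR02}, and a state $a$ that records the size of the input. The storage function will be a polynomial in $s$ and $a$. Powers of $s$ are expensive because their dynamics involve $x$, whereas powers of $a$ are cheap. We therefore work with the bounded ratio $s/a$, for which a low degree suffices. Throughout this section,
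\[
\eta=\eps/41,\qquad K=12\Lambda^9,\qquad\lambda=\eta/K,\qquad (I_\mu w)(t)=\int_0^te^{-\mu(t-\tau)}w(\tau)\,d\tau .
\]
By regularity, every $u\in\cU$ gives
\begin{equation}\label{eq:basic}
\norm{x_u}\le\Lambda^2I_{1/\Lambda}|u|\le\Lambda^3,\qquad\norm{\dot x_u}\le3\Lambda^4,
\end{equation}
and the output map has Lipschitz constant at most $3\Lambda^4$ on the ball of radius $\Lambda^3$.

\subsection{Supplied energy and size of the input}
\begin{lemma}\label{lem:tank}
For $v\in\cU$, let $a^*=I_\lambda|v|$ and $s^*=I_{2\lambda}(vy_v)$. Then $|y_v|\le Ka^*$, and $(s^*,a^*)$ stays in
\[
\Omega=\{(s,a):\ 0\le a\le1/\lambda,\ \ -\eta a\le s\le a,\ \ |s|\le Ka^2\}.
\]
\end{lemma}
\begin{proof}
Put $b=I_{1/\Lambda}|v|\le a^*$. By \eqref{eq:basic}, $|y_v|\le3\Lambda^6b\le Ka^*$. Since $\frac d{dt}(a^*)^2=-2\lambda(a^*)^2+2|v|a^*$, it follows that $|s^*|\le KI_{2\lambda}(|v|a^*)=K(a^*)^2/2$. The bounds $a^*\le1/\lambda$ and $s^*\le a^*$ follow from $|v|\le1$ and $|y_v|\le1$.

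For the lower bound on $s^*$, fix $\tau\le t$ and replace $v$ by zero on $[0,\tau)$. This changes the state at time $\theta\ge\tau$ by $-\Phi_v(\theta,\tau)x_v(\tau)$. Passivity for the modified input therefore yields
\[
\int_\tau^tvy_v\,d\theta\ge-3\Lambda^4\cdot\Lambda^2\norm{x_v(\tau)}\ge-3\Lambda^8b(\tau).
\]
By Fubini's theorem,
\[
s^*(t)=e^{-2\lambda t}W_v(t)+2\lambda\int_0^te^{-2\lambda(t-\tau)}\int_\tau^tvy_v\,d\theta\,d\tau\ge-6\lambda\Lambda^8(I_{2\lambda}b)(t).
\]
The operator $I_{2\lambda}I_{1/\Lambda}$ has the convolution kernel $(e^{-2\lambda t}-e^{-t/\Lambda})/(1/\Lambda-2\lambda)\le2\Lambda e^{-\lambda t}$. Hence $s^*\ge-12\Lambda^9\lambda a^*=-\eta a^*$.
\end{proof}

The equation for $a^*$ is not of the form \eqref{eq:poly}, so we smooth it. For $0<h\le1$, let $q$ be the Bernstein polynomial of degree $d_q=\lceil16h^{-4}\rceil$ on $[-1,1]$ of the function $v\mapsto\max\{-1,\min\{1,2v/h\}\}$. Then $|q(v)|\le1$ and $\bigl|vq(v)-|v|\bigr|\le h$ on $[-1,1]$. We extend \eqref{eq:state} by
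\begin{equation}\label{eq:ext}
\dot s=-2\lambda s+(Cx+x^TMx)u,\qquad h\dot v=u-v,\qquad\dot a=-\lambda a+q(v)u,
\end{equation}
with zero initial values. This is a system \eqref{eq:poly} for $\xi=(x,s,v,a)$. Its solutions are uniformly bounded for $u\in\cU$, and $v\in\cU$.

\begin{lemma}\label{lem:smooth}
Let $u\in\cU$, and form $a^*$ and $s^*$ from the filtered input $v$ in \eqref{eq:ext}. Then $|y_u-y_v|$, $|a-a^*|$, and $|s-s^*|$ are at most $\delta=27\Lambda^{11}h/\lambda$.
\end{lemma}
\begin{proof}
Put $w=B+Nx_v$, so that $\norm w\le2\Lambda^4$ and $\norm{\dot w}\le3\Lambda^5$. Because $u-v=h\dot v$, the function $z=x_u-x_v-hvw$ satisfies
\[
\dot z=(A+uN)z+hv\bigl((A+uN)w-\dot w\bigr),\qquad z(0)=0.
\]
Thus $\norm z\le7\Lambda^7h$, $\norm{x_u-x_v}\le9\Lambda^7h$, and $|y_u-y_v|\le27\Lambda^{11}h$. Moreover,
\begin{align*}
uq(v)-|v|&=vq(v)-|v|+h\frac d{dt}\int_0^vq(\theta)\,d\theta,\\
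uy_u-vy_v&=u(y_u-y_v)-hv\dot y_v+h\frac d{dt}(vy_v),
\end{align*}
with $|\dot y_v|\le9\Lambda^8$. If $\varphi(0)=0$ and $|\varphi|\le1$, then $|I_\mu\dot\varphi|=|\varphi-\mu I_\mu\varphi|\le2$. We obtain $|a-a^*|\le h/\lambda+2h$ and $|s-s^*|\le18\Lambda^{11}h/\lambda+2h$.
\end{proof}

\subsection{A storage function of low degree}
The exponent in Theorem~\ref{thm:upper} comes from the growth of the Chebyshev polynomials $T_j$ outside $[-1,1]$.

\begin{lemma}\label{lem:cheb}
Let $j=\lceil8\eta^{-1/2}\log(1/\eta)\rceil$ and $\omega(\sigma)=\eta j^{-2}\,T_j(1-\eta-\sigma/2)^2$. Then $|\omega|\le\eta$ and $|\omega'|\le\eta$ on $[-2\eta,2]$, and
\[
\psi(\sigma):=\sigma+3\eta+\omega(\sigma)\ge0\qquad\text{for all }\sigma\in\R.
\]
\end{lemma}
\begin{proof}
The first claim follows from $|T_j|\le1$ and $|T_j'|\le j^2$ on $[-1,1]$. The second is clear for $\sigma\ge-3\eta$. Otherwise, $1-\eta-\sigma/2=1+t$ with $t>\eta/2$, and $\sigma+3\eta\ge-2t$. It thus suffices to show $(T_j(1+t)^2-1)/t\ge2j^2/\eta$. By convexity the left side increases with $t$, so we may take $t=\eta/2$.

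The inequality then reads $\sinh(j\vartheta)\ge j$, where $\cosh\vartheta=1+\eta/2$ and hence $\vartheta\ge\sqrt\eta/2$. The function $\sinh(\theta)/\theta$ is increasing, and at $\theta=4\log(1/\eta)\le j\vartheta$ it is at least $\eta^{-3}/16\ge2/\sqrt\eta$. Therefore $\sinh(j\vartheta)\ge2j\vartheta/\sqrt\eta\ge j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d$ be the least odd integer with $\kappa:=\lambda d/2\ge10K/\eta$, and choose $h$ such that $\delta=\eta/(4\kappa)$ in Lemma~\ref{lem:smooth}. Note that $2K\delta\le\eta/20$. Define the polynomials
\begin{gather*}
\chi(a)=1-(1-\lambda a/2)^d,\qquad p(a)=\chi(a)/a,\\
G(s,a)=a^2p(a)\,\psi\bigl(sp(a)\bigr),\qquad H(s,a)=2\int_0^1G(\theta^2s,\theta a)\,\frac{d\theta}\theta .
\end{gather*}
Here $p(a)$ serves as a substitute for $1/a$.

\emph{Step 1: the order.} We have $-\cL_fH=\lambda(2s\partial_s+a\partial_a)H=2\lambda G$. Since $d$ is odd, $p\ge0$ on $\R$. Writing $p=p_1^2+p_2^2$ and $\psi=\psi_1^2+\psi_2^2$ exhibits $G$ as the sum of the squares of the four polynomials $ap_i(a)\psi_l(sp(a))$. They vanish at $0$ and have degree at most $j$ in $s$ and at most $(j+1)d$ in $a$. Hence they lie in the span $V$ of the nonconstant monomials $x^\alpha s^{i_1}v^{i_2}a^{i_3}$ with
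\[
|\alpha|+2i_1\le2j,\qquad i_2+d_qi_3\le d_q(j+1)d.
\]
By \eqref{eq:state} and \eqref{eq:ext}, neither $\cL_f$ nor $\cL_g$ increases these two weighted degrees. So $V$ is invariant, and
\[
\dim V\le(n+2)^{2j}\bigl(d_q(j+1)d+1\bigr)^2=(n+2)^{2j}(\Lambda/\eps)^{O(1)}.
\]
In view of Lemma~\ref{lem:gram}, it remains to show that $\cL_gH=y_u\,\partial_sH+q(v)\,\partial_aH$ differs from $y_u$ by at most $40\eta<\eps$.

\emph{Step 2: the gradient of $G$.} Let $\Omega_\delta$ be the closed $\delta$-neighborhood of $\Omega$ in the maximum norm. It contains all values of $(s,a)$ by Lemmas~\ref{lem:tank} and~\ref{lem:smooth}, and it is mapped into itself by $(s,a)\mapsto(\theta^2s,\theta a)$ for $0\le\theta\le1$. On $\Omega_\delta$,
\[
-\delta\le a\le2/\lambda,\qquad-\eta a-2\delta\le s\le a+2\delta,\qquad|s|\le2Ka^2+2\delta .
\]
For these $a$ we have $0\le\chi'(a)=\kappa(1-\lambda a/2)^{d-1}\le2\kappa e^{-\kappa|a|/2}$ and $|\chi|\le1$. Consequently,
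\[
0\le p\le2\kappa,\qquad|a|\chi'\le2,\qquad a^2\chi'\le5/\kappa .
\]
It follows that $\sigma:=sp(a)\in[-2\eta,2]$ and $|s|\chi'\le10K/\kappa+4\kappa\delta\le2\eta$. From $G=\chi^2s+a\chi\,(3\eta+\omega(\sigma))$ and $ap'=\chi'-p$ we get
\begin{align*}
\partial_sG&=\chi^2\bigl(1+\omega'(\sigma)\bigr),\\
\partial_aG&=2\chi\chi's+(\chi+a\chi')\bigl(3\eta+\omega(\sigma)\bigr)+\chi\,\omega'(\sigma)(s\chi'-\sigma).
\end{align*}
By Lemma~\ref{lem:cheb}, $|\partial_sG-\chi^2|\le\eta$ and $|\partial_aG|\le4\eta+12\eta+3\eta=19\eta$ on $\Omega_\delta$.

\emph{Step 3: the error.} Differentiating $H$ under the integral sign gives $|\partial_aH|\le38\eta$ and
\[
|1-\partial_sH|\le\eta+\Delta,\qquad\Delta:=2\int_0^1\theta\bigl(1-\chi(\theta a)^2\bigr)d\theta\in[0,1].
\]
For $a>0$ we have $1-\chi(\theta a)^2\le2e^{-\kappa\theta a}$, and so $a\Delta\le4/\kappa$. For $a\le0$ this bound is trivial. Lemmas~\ref{lem:tank} and~\ref{lem:smooth} give $|y_u|\le Ka+2K\delta$, whence $|y_u|\Delta\le4K/\kappa+2K\delta\le\eta$. Together with $|y_u|\le1$ and $|q(v)|\le1$, this yields $|\cL_gH-y_u|\le\eta+\eta+38\eta=40\eta$.
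\end{proof}

\section{Lower bounds on the order}\label{sec:lower}
The order of a bilinear realization is bounded below by the rank of a Hankel matrix, whose two indices correspond to past and future inputs. For \eqref{eq:PH}, we use a matrix of supplied energies with the same kind of indices, and a different notion of rank.

\subsection{The matrix of supplied energies}
The \emph{positive semidefinite rank} $\rkpsd(X)$ of a nonnegative matrix $X$ is the least size of positive semidefinite matrices $Y_i,Z_j$ with $X_{ij}=\operatorname{tr}(Y_iZ_j)$; see \cite{GPT13,LRS15}.

\begin{lemma}\label{lem:psd}
Let $0<T_0<T$, and let $u_{ij}\in\cU$ be finitely many inputs that depend only on $i$ on $[0,T_0)$ and only on $j$ on $[T_0,T]$. For every system \eqref{eq:PH} of order $r$, the matrix with entries $\int_0^Tu_{ij}\hat y_{u_{ij}}dt$ has positive semidefinite rank at most $r+2$.
\end{lemma}
\begin{proof}
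Split the integral on the right of \eqref{eq:balance} at $T_0$. The part over $[0,T_0]$ is a number $\Delta_i\ge0$ that depends only on $i$, as does $w_i=(1,\hat x(T_0)^T)^T$. For $t\in[T_0,T]$, we have $\hat x(t)=P_j(t)w_i$ with a matrix $P_j(t)$ that depends only on $j$. The remaining terms therefore equal $w_i^TZ_j'w_i$ with $Z_j'\ge0$. Take $Y_i=\operatorname{diag}(\Delta_i,w_iw_i^T)$ and $Z_j=\operatorname{diag}(1,Z_j')$.
\end{proof}

Below, $\E$ denotes a uniform average. A function $D:\{0,1\}^k\to\R$ is a \emph{pseudo-density of degree $d$} if $\E D=1$ and $\E[Dp^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. For $b\in\{0,1\}^m$ and $S=\{j_1<\dots<j_k\}\subseteq\{1,\dots,m\}$, let $b_S=(b_{j_1},\dots,b_{j_k})$. We quote two results.

\begin{theorem}[{\cite[Theorem 3.1]{LRS15}}]\label{thm:LRS}
There is $c_0>0$ with the following property. Let $D$ be a pseudo-density of degree $d\ge1$ on $\{0,1\}^k$, let $0<\beta\le1$, and let $m\ge2k$. If a matrix $X(b,S)$ with entries in $[0,1]$ satisfies $\E_{b,S}[D(b_S)X(b,S)]<-\beta$, then
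\[
\rkpsd(X)^2\ge\E[X]\left(\frac{\beta}{\max|D|}\right)^3\left(\frac{c_0\,\beta\,m}{d\,k^2\max|D|\,\log m}\right)^{d/2}.
\]
\end{theorem}

For a polynomial $p$ on $\{0,1\}^k$, its average over the points with $w$ ones is a polynomial $\bar p(w)$ of degree at most $\min\{k,\deg p\}$.

\begin{theorem}[{\cite{Gri01}; see also \cite[Section 5.1]{LRS15}}]\label{thm:Gri}
For odd $k$, the functional $p\mapsto\bar p(k/2)$ is nonnegative on the squares of all polynomials of degree at most $(k-1)/2$.
\end{theorem}

For odd $k$, let
\begin{equation}\label{eq:F}
F(\zeta)=\frac1{k^2}\Bigl(\sum_{i\ne l}\zeta_i\zeta_l-(k-1)\sum_i\zeta_i+\frac{k^2-1}4\Bigr).
\end{equation}
On $\{0,1\}^k$ this equals $k^{-2}\bigl((\sum_i\zeta_i-k/2)^2-1/4\bigr)$. Being multilinear, $F$ maps $[0,1]^k$ into $[0,1/4]$.

To tolerate entrywise errors of order $k^{-2}$, we need a pseudo-density with bounded $\E|D|$. The next lemma is an explicit dual form of a known lower bound for the uniform approximation of $F$ by sums of squares \cite{LPWY16}. Theorem~\ref{thm:LRS} is put to a related use in quantum information in \cite{GHR26}.

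\begin{lemma}\label{lem:density}
Let $\ell\ge3$ be odd and $k=2\ell-1$. There is a pseudo-density $D$ of degree $\ell-1$ on $\{0,1\}^k$ with $\E[DF]=-1/(4k^2)$, $\E|D|\le\pi$, and $\max|D|\le k$.
\end{lemma}
\begin{proof}
Let $\gamma_w=\prod_{i\ne w}\frac{k/2-i}{w-i}$ be the Lagrange weights of the nodes $0,\dots,k$ at the point $k/2$. With $\alpha=\binom{2\ell}\ell4^{-\ell}\le(\pi\ell)^{-1/2}$, we have $\prod_{i=0}^k|k/2-i|=(\ell!\,\alpha)^2$. Since $w!(k-w)!\ge\ell!(\ell-1)!$,
\begin{equation}\label{eq:lagrange}
|\gamma_w|=\frac{(\ell!\,\alpha)^2}{w!\,(k-w)!\,|w-k/2|}\le\frac1{\pi|w-k/2|}.
\end{equation}
Put $\omega(w)=\sin(\ell\vartheta)/(\ell\sin\vartheta)$, where $\sin\vartheta=(2w-k)/k$. As $\ell$ is odd, $\omega$ is a polynomial of degree $\ell-1$. It satisfies $\omega(k/2)=1$ and $|\omega(w)|\le\min\{1,1/|w-k/2|\}$ on $[0,k]$. At the points with $w$ ones, define $D=2^k\gamma_w\omega(w)/\binom kw$.

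If $\deg p\le\ell$, then $\deg(\omega\bar p)\le k$, and so $\E[Dp]=\sum_w\gamma_w\omega(w)\bar p(w)=\bar p(k/2)$. By Theorem~\ref{thm:Gri}, $D$ is a pseudo-density of degree $\ell-1$, and $\E[DF]=-1/(4k^2)$. Finally, \eqref{eq:lagrange} gives
\[
\E|D|\le\frac1\pi\sum_{i\in\mathbb Z}\frac1{(i+1/2)^2}=\pi,\qquad|D|\le\frac{2^{k+1}(\ell!\,\alpha)^2}{k!}=2\ell\alpha\le k.\qedhere
\]
\end{proof}

\subsection{A passive system with a programmable resistance}
We now construct a system whose supplied energies approximate $F(b_S)$. The input first writes $b$, and then $S$, into weakly damped oscillators. Afterwards, the system acts for a long time as a resistor of size $F(b_S)$. It must remain passive, and its output must remain bounded by one, for all other inputs in $\cU$ as well.

\begin{proposition}\label{prop:hard}
For every sufficiently large $m$ and every odd $k$ with $3\le k\le m/2$, there is a globally passive system $\cS$ of the form \eqref{eq:BQO} with $M=0$ and the following properties.
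\begin{enumerate}
\item[(a)] It has order at most $m^{c_4}$, it is $m^{c_4}$-regular, and $\norm\cS_\infty\le1$.
\item[(b)] With $T_0=16m^2$ and $T=m^3$, there are inputs $u_{b,S}\in\cU$, for $b\in\{0,1\}^m$ and $|S|=k$, that depend only on $b$ on $[0,T_0)$ and only on $S$ on $[T_0,T]$ and satisfy
\[
\bigl|W_{u_{b,S}}(T)/T-F(b_S)\bigr|\le20/m .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\lambda=m^{-6}$, $d_0=m^{30}$, $d_1=4d_0+2$, and $h=d_1^{-2}$. Consider the linear system
\begin{equation}\label{eq:osc}
\dot z_j=(2\pi\mathrm ij-\lambda)z_j+\tfrac\lambda2u\quad(j=1,\dots,m+k),\qquad h\dot v=u-v,
\end{equation}
with complex $z_j$, real $v$, and zero initial values. Let $a_j=|z_j|^2$. For $u\in\cU$, the flow maps the set $Z=\{|z_j|\le1/2\text{ for all }j,\ |v|\le1\}$ into itself.

\emph{Step 1: the resistance.} For $l=1,\dots,m$ and $\theta\in[0,1]$, let
\[
p_l^0(\theta)=\max\Bigl\{0,\min\Bigl\{1,\,2-4\Bigl|\frac{\sqrt\theta}{4\lambda}-l\Bigr|\Bigr\}\Bigr\}.
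\]
These functions are nonnegative, have sum at most one, and have Lipschitz constant at most $m^{12}/4$. Their Bernstein polynomials $p_l$ of degree $d_0$ thus satisfy $p_l\ge0$, $\sum_lp_l\le1$, and $|p_l-p_l^0|\le m^{-3}$ on $[0,1]$. Define
\[
\zeta_i(a)=\sum_{l=1}^mp_l(a_{m+i})\,p_1(a_l)\quad(i=1,\dots,k),\qquad\rho(a)=F(\zeta(a))+\sum_{j=1}^{m+k}(2a_j)^{d_1}.
\]
The polynomial $\rho$ has degree $d_1$, and each of its monomials involves at most four of the $a_j$.

We claim that $\rho\ge0$ whenever all $a_j\ge0$. Let $\mu=\max_ja_j$. If $\mu\le1$, then $\zeta\in[0,1]^k$ and $F(\zeta)\ge0$. If $\mu>1$, the Bernstein form gives $\sum_l|p_l(a_j)|\le(a_j+|1-a_j|)^{d_0}\le(2\mu)^{d_0}$. Hence $|\zeta_i|\le(2\mu)^{2d_0}$, and \eqref{eq:F} gives $|F(\zeta)|\le3(2\mu)^{4d_0}\le(2\mu)^{d_1}$. This proves the claim. On $[0,1/4]^{m+k}$, the sum in the definition of $\rho$ is at most $2m\,2^{-d_1}\le1/m$, and so $\rho\le1/2$ there.

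\emph{Step 2: the output and passivity.} Let $\tilde\rho(a)=\int_0^\infty e^{-\tau}\rho(e^{-h\lambda\tau}a)\,d\tau$. This operation divides each monomial of degree $i$ by $1+h\lambda i$, so $\tilde\rho+h\lambda\sum_ja_j\partial_j\tilde\rho=\rho$. Set
\[
H=\frac h2v^2\tilde\rho(a)\ge0,\qquad y=v\tilde\rho(a)+\frac{h\lambda}2v^2\sum_j\operatorname{Re}(z_j)\,\partial_j\tilde\rho(a).
\]
From $\dot a_j=-2\lambda a_j+\lambda u\operatorname{Re}z_j$ we obtain $\dot H=uy-v^2\rho$. Therefore, for every input,
\begin{equation}\label{eq:work}
W_u(t)=H(t)+\int_0^tv^2\rho(a)\,d\tau\ge0 .
\end{equation}
On $[0,1/4]^{m+k}$ we have $0\le\tilde\rho\le1/2$, and Markov's inequality gives $|\partial_j\tilde\rho|\le4d_1^2$. Hence $|y|\le1/2+2m\lambda\le1$ on $Z$.

\emph{Step 3: a regular bilinear realization.} Let $V$ be spanned by the nonconstant monomials of degree at most $d_2=2d_1+1$ in $v$, $\operatorname{Re}z_j$, and $\operatorname{Im}z_j$ that involve at most four indices $j$. This space is invariant for \eqref{eq:osc}, contains $y$, and has dimension $n'\le(2m)^4(d_2+1)^9=m^{O(1)}$. Equip it with the maximum norm $\norm\cdot_Z$ on $Z$. By John's ellipsoid theorem, it has a basis $\phi$ with
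\begin{equation}\label{eq:john}
\norm w\le\norm{w^T\phi}_Z\le\sqrt{n'}\,\norm w\qquad\text{for all }w\in\R^{n'}.
\end{equation}
Lemma~\ref{lem:lift} gives a realization \eqref{eq:BQO} with $x=\phi$, $M=0$, and $\norm C\le\norm y_Z\le1$.

Let $\varphi$ be the flow of \eqref{eq:osc} from time $\tau$ to time $t$ for some $u\in\cU$. Subtracting two solutions of \eqref{eq:state} shows that $\phi\circ\varphi-\phi(\varphi(0))=\Phi_u(t,\tau)\phi$. Thus $A^T$, $B^T$, $N^T$, and $\Phi_u(t,\tau)^T$ represent the maps that send $p\in V$ to
\[
\cL_fp,\qquad(\cL_gp)(0),\qquad\cL_gp-(\cL_gp)(0),\qquad p\circ\varphi-p(\varphi(0)),
\]
respectively. The set $Z$ is a product of at most $2m$ balls of radius $1/2$ or $1$. By the Markov--Kellogg inequality, the gradient of $p$ with respect to each factor has norm at most $2d_2^2\norm p_Z$ on $Z$. The first three maps therefore have norm $m^{O(1)}$. The flow $\varphi$ maps the convex set $Z$ into itself and multiplies distances in each factor by at most $e^{-\lambda(t-\tau)}$. So the fourth map has norm at most $4md_2^2e^{-\lambda(t-\tau)}$. By \eqref{eq:john}, passing to spectral norms costs at most a factor $\sqrt{n'}$. This proves (a).

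\emph{Step 4: the test inputs.} Given $b$ and $S=\{j_1<\dots<j_k\}$, put $\nu_j=b_j$ for $j\le m$ and $\nu_{m+i}=j_i$ for $i\le k$. Define $u_{b,S}\in\cU$ by
\[
u_{b,S}(t)=\begin{cases}
m^{-2}\sum_{j\le m}\nu_j\cos(2\pi jt),&0\le t<T_0,\\
m^{-2}\sum_{j>m}\nu_j\cos(2\pi jt),&T_0\le t<2T_0,\\
1,&t\ge2T_0 .
\end{cases}
\]
Let $2T_0\le t\le T$. In $z_j(t)=\frac\lambda2\int_0^te^{(2\pi\mathrm ij-\lambda)(t-\tau)}u(\tau)\,d\tau$, omitting the damping causes an error of at most $\lambda^2T^2/4=\lambda/4$. Without damping, the interval $[0,2T_0]$ contributes $4\lambda\nu_je^{2\pi\mathrm ijt}$ by orthogonality, and $[2T_0,t]$ contributes at most $\lambda/(2\pi)$ in modulus. Hence
\[
\Bigl|\frac{|z_j(t)|}{4\lambda}-\nu_j\Bigr|\le\frac14 .
\]
So $p_l^0(a_j)$ equals one if $l=\nu_j$ and zero otherwise, and $|\zeta_i-b_{j_i}|\le2m^{-2}$. Since $|\partial_iF|\le1/4$ on $[0,1]^k$, we conclude that $|\rho-F(b_S)|\le2/m$ on $[2T_0,T]$.

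On this interval, therefore, $|v^2\rho-F(b_S)|\le2/m+|1-v|$, and $|1-v|$ has integral at most $2h$. On $[0,2T_0]$ we have $|v^2\rho-F(b_S)|\le1/2$. As $H\le h$, equation \eqref{eq:work} gives
\[
|W_{u_{b,S}}(T)-TF(b_S)|\le T_0+2T/m+3h\le20m^2,
\]
which is (b).
\end{proof}

\begin{remark}
For \eqref{eq:osc}, $\cL_f$ preserves the degree of a monomial and $\cL_g$ lowers it. The series that define the Gramians of \cite{FGP25} are therefore finite sums, and all these Gramians exist for the systems of Proposition~\ref{prop:hard}.
\end{remark}

\section{Worst-case order and structure-preserving model reduction}\label{sec:main}
We can now combine the two constructions.

\begin{theorem}\label{thm:main}
Let $r(n,\eps)$ be as in Definition~\ref{def:class}. There are constants $c_1,c_2>0$ such that
\[
n^{c_1/\sqrt\eps}\le r(n,\eps)\le n^{c_2\log(1/\eps)/\sqrt\eps}\qquad\text{whenever }n^{-c_1}\le\eps\le c_1.
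\]
The lower bound already holds for globally passive systems with $M=0$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\Lambda=n$, since $1/\eps\le n^{c_1}$.

For the lower bound, let $m=\lfloor n^{1/c_4}\rfloor$, and let $\ell$ be the largest odd integer such that $k=2\ell-1\le1/(8\sqrt\eps)$. If $c_1$ is small enough, the condition on $\eps$ forces $m$ and $k$ to exceed any prescribed constant and gives $k\le m^{1/13}$. In particular, $\eps+20/m\le1/(32k^2)$. The system $\cS$ of Proposition~\ref{prop:hard} belongs to the class that defines $r(n,\eps)$.

Let $\hat\cS$ be a system \eqref{eq:PH} of order $r$ with $\norm{\cS-\hat\cS}_\infty\le\eps$, and put
\[
X(b,S)=\frac1T\int_0^Tu_{b,S}\,\hat y_{u_{b,S}}\,dt .
\]
Then $\rkpsd(X)\le r+2$ by Lemma~\ref{lem:psd}, and $|X(b,S)-F(b_S)|\le1/(32k^2)$ by Proposition~\ref{prop:hard}. Together with \eqref{eq:balance} and $\E F=(k-1)/(4k^2)$, this shows that $0\le X\le1$ and $\E[X]\ge1/(2k^2)$. For the pseudo-density of Lemma~\ref{lem:density},
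\[
\E_{b,S}[D(b_S)X(b,S)]\le-\frac1{4k^2}+\frac\pi{32k^2}<-\frac1{8k^2}.
\]
Theorem~\ref{thm:LRS} with $\beta=1/(8k^2)$ and $d=\ell-1\le k$ yields
\[
(r+2)^2\ge\frac1{1024\,k^{11}}\left(\frac{c_0m}{8k^6\log m}\right)^{d/2}\ge m^{d/4-1},
\]
where the last step uses that $k\le m^{1/13}$ and that $m$ is large. The maximality of $\ell$ gives $d\ge1/(16\sqrt\eps)-5/2$. Hence $r+2\ge m^{1/(128\sqrt\eps)-1}$, and $r\ge n^{c_1/\sqrt\eps}$ follows if $c_1$ is small enough.
\end{proof}

In model reduction the full model is often port-Hamiltonian to begin with. This does not remove the gap.

\begin{corollary}\label{cor:mor}
Let $n^{-c_1}\le\eps\le c_1$ and $0<\delta\le\eps/2$. There is a bilinear pH system $\mathcal P$ with $Q>0$, $R>0$, and $\norm{\mathcal P}_\infty\le1+\delta$ such that
\begin{enumerate}
\item[(a)] a globally passive bilinear system of order at most $n$ approximates $\mathcal P$ with error at most $\delta$;
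\item[(b)] every system \eqref{eq:PH} that approximates $\mathcal P$ with error at most $\eps/2$ has order at least $n^{c_1/\sqrt\eps}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\cS$ be the system from the preceding proof, and use Theorem~\ref{thm:upper} to choose $\mathcal P$ with $\norm{\cS-\mathcal P}_\infty\le\delta$. Then $\cS$ proves (a). Any system as in (b) is within $\eps$ of $\cS$.
\end{proof}

\section{Conclusion}
Passivity and the bilinear pH structure are not equivalent for BQO systems, and we have quantified the difference in terms of the state dimension. For normalized regular SISO systems and the accuracy range of Theorem~\ref{thm:main}, the structure costs $n^{\gamma}$ states in the worst case, where $\gamma$ is of order $\eps^{-1/2}$ up to one logarithmic factor. By Corollary~\ref{cor:mor}, no method that returns models of the form \eqref{eq:PH}, balancing-based or otherwise, can always match the best passive reduced model up to a constant factor in the error and a fixed polynomial in the order.

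These are worst-case statements with unoptimized constants, and the construction in Section~\ref{sec:upper} is not meant as a practical algorithm. We do not know whether the factor $\log(1/\eps)$ in the upper bound is necessary, and we have not treated several inputs.

\end{document}
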